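# Monotonicity of Hamilton-Jacobi Reachability in the Speed of a Linear Fast Subsystem, with Application to Metabolic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular perturbation theory describes the reachable sets of a two-timescale differential game in the limit of infinitely fast dynamics. It does not say whether making the fast dynamics faster helps the controller. We answer this question for the structure found in the metabolic model of Hirsch and Herbert. A bounded scalar feed passes through a stable, initially empty, linear subsystem, whose efficiency is set by the disturbance and whose scalar output drives nonlinear slow dynamics.

At constant efficiency, the backward reachable sets of every such game grow as the small parameter decreases if and only if the normalized fast impulse response is a self-decomposable probability density. When the efficiency fluctuates, the feed capacity must also be raised, and we find the exact amount.

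We then classify first-order reaction networks at constant efficiency by their graphs. Every speed-up is harmless, in all games and for all rate constants, exactly when the network is an unbranched chain. On an explicit larger family of graphs, every speed-up beyond a sharp stiffness ratio is harmless. Every other graph has an open set of rate constants for which each speed-up, however large, removes states from the reachable set of some game.

## I. INTRODUCTION

Hamilton-Jacobi reachability (HJR) computes the states from which a controller can meet a specification against every disturbance [2]. Its cost restricts it to models with few states, so fast variables are natural candidates for elimination. Hirsch and Herbert [1] justified this step for a class of singularly perturbed (SP) games. Once the timescale ratio $\varepsilon$ is small enough, the backward reachable set (BRS) lies between two sublevel sets of a reduced value function. In their larger example, a user feeds a fast metabolic network whose product drives the growth of a cell population.

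Such a network acts as a lag between the controller and the slow plant, and one expects less lag to be better. The sets $\mathrm{BRS}_\varepsilon$ would then be nested. A state certified at one value of $\varepsilon$ would remain winning at all smaller values, and a pathway could be accelerated without repeating the analysis.

This paper determines when that expectation is correct. The answer depends on the wiring of the network, and two species are enough to violate it for every pair of speeds.

### A. Background and prior work

The well-posedness of SP games was first examined by Gardner and Cruz [3]. Gaitsgory [4] later proved the general limit theorem on which [1] rests. More recent work supplies convergence rates [5] and transfers safety certificates from a reduced model when the timescales are sufficiently separated [6]. These results compare a system with its limit. They do not order the games at two positive values of $\varepsilon$.

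Comparison over all decision problems goes back to Blackwell [7]. Nasser [8] proved a version for finite channels in which, as here, the randomization acts on the input. For location experiments, Blackwell's order becomes a convolution relation by a theorem of Boll, and comparing rescaled noises leads to self-decomposability; see Lehmann [9]. Our comparison lemma borrows the separation argument of this literature. Its new features are the non-anticipative opponent, who also sets the clock of the fast system, and the resulting cost in control authority.

Self-decomposable laws and their description by Lévy measures are classical [10, §15]. The set $\Sigma$ used below is the positive part of Urbanik's decomposability semigroup [11]. Taghavian, Drummond and Johansson [12] gave a pole-zero test for the weaker property of logarithmic complete monotonicity. Transit times of first-order networks are phase-type laws [13]. For a birth-death chain crossed from end to end, the transit time is a sum of independent exponentials [14], which gives the easy direction of Theorem 2(a). To our knowledge, its converse and the rest of Theorem 2 are new also as statements about Markov chains.

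### B. Contributions

All results concern a linear fast subsystem with one feed and one output, started empty, and compare two speeds over all slow dynamics and targets. We make three contributions.

First, we give a necessary and sufficient condition for a speed-up to be harmless, including the exact feed capacity it needs when the efficiency fluctuates (Theorem 1).

Second, we determine the reaction graphs on which the condition on the transfer function holds for all rate constants, either for every speed-up or for all sufficiently large ones (Theorem 2).

Third, for networks at constant efficiency, we show that a failure persists along a sequence $\varepsilon\to0$ in one fixed slow game. The loss is of order $\varepsilon$, which is the largest possible order (Proposition 1).

## II. SYSTEM DESCRIPTION

### A. Singularly perturbed system

For $\varepsilon>0$, consider

$$\dot z=f(z,w,\eta,d)+N(z)\phi,\qquad \phi=\eta\,Cy, \tag{1}$$

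$$\varepsilon\dot y=\eta\,Ay+bv, \tag{2}$$

with slow state $z\in\mathbb R^{n_z}$, fast state $y\in\mathbb R^n$ and scalar *flux* $\phi$.

The controller chooses the *feed* $v\in[0,\mu]$ and a further input $w\in\mathcal W$. The disturbance chooses the *efficiency* $\eta\in[\eta_-,\eta_+]$ and a further input $d\in\mathcal D$. The sets $\mathcal W$ and $\mathcal D$ are non-empty and compact, and $0<\eta_-\le\eta_+$ are fixed. We call $(A,b,C)$ the *module* and $\mu>0$ the *capacity*, and we put
$$\Lambda=\eta_+/\eta_-.$$
Two assumptions are in force throughout.

**Assumption 1 (Regularity).** The function $f$ is continuous. Uniformly in the inputs, it is locally Lipschitz and of linear growth in $z$. The function $N$ is bounded and locally Lipschitz.

**Assumption 2 (Stability and unit gain).** The matrix $A$ is Hurwitz and $-CA^{-1}b=1$.

This system has the form studied in [1], with $M(z)=N(z)CA^{-1}$, and it includes the metabolic example there. Its reduced model is (1) with $\phi$ replaced by $v$. We will not need Isaacs' condition, although the reduced models of all our counterexamples satisfy it.

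### B. The differential game and its reachable sets

We use the game of [1]. It starts at a time $t<0$ from $(z,y)=(z,0)$, as in the metabolic simulations of that paper. The disturbance first announces a strategy $\gamma$, which maps measurable control signals $u=(v,w)$ to measurable signals $(\eta,d)$. The strategy must be *non-anticipative*: controls that agree almost everywhere up to some time receive responses that agree almost everywhere up to that time. The controller then chooses $u$.

Let $\ell$ be bounded and Lipschitz, and let $\mathcal S=\{\ell<0\}$ be the target. A *slow game* is a choice of $(n_z,\mathcal W,\mathcal D,f,N,\ell)$. Its value is
$$V_\varepsilon^\mu(t,z)=\sup_\gamma\inf_u\ \ell\big(z^{u,\gamma[u]}(0)\big),$$
so smaller values favor the controller. We omit $\mu$ when $\mu=1$.

For capacity $1$, let $\mathrm{BRS}_\varepsilon(t)$ be the set of $z$ such that, for every $\gamma$, some $u$ puts the slow state in $\mathcal S$ at time $0$. The tubes $\mathrm{BRT}_\varepsilon(t)$ and $\mathrm{BST}_\varepsilon(t)$ instead require this at some time and at all times of $[t,0]$, respectively. The definitions give

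$$\{V_\varepsilon(t,\cdot)<0\}\subseteq \mathrm{BRS}_\varepsilon(t)\subseteq\{V_\varepsilon(t,\cdot)\le0\}. \tag{3}$$

### C. Transfer function and the speed-up set

Let $h(x)=Ce^{Ax}b$ and $G(s)=\hat h(s)=C(sI-A)^{-1}b$, where a hat denotes the Laplace transform. Let $r\ge1$ be the relative degree of $G$.

A smooth function $F$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem [15, Ch. 1], these are the Laplace transforms of non-negative measures on $[0,\infty)$. Define
$$\Sigma=\{c>0 : G(s)/G(cs)\text{ is CM}\}.$$
The ratio equals $1$ at $s=0$ and tends to $c^r$ at infinity. Hence $1\in\Sigma\subseteq(0,1]$.

Suppose $h$ is the density of a random time $\Theta$. Then $c\in\Sigma$ means that $\Theta$ has the law of $c\Theta$ plus an independent delay. The law is called *self-decomposable* if this holds for all $c\in(0,1)$.

### D. Reaction networks

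A *reaction graph* is a directed graph on species $1,\dots,n$ and a product $\mathrm p$. It has no loops, no repeated edges and no edge leaving $\mathrm p$. Every species is reachable from species $1$ and leads to $\mathrm p$.

A *network* assigns a rate $k_{ij}>0$ to each edge $i\to j$, with $k_{ij}=0$ for absent edges. Put $q_i=\sum_jk_{ij}$, where the sum includes $j=\mathrm p$. The associated module is
$$A_{ji}=k_{ij}\ \ (i\ne j),\qquad A_{ii}=-q_i,\qquad b=(1,0,\dots,0)^\top,\qquad C_i=k_{i\mathrm p}.$$
It satisfies Assumption 2, and $h$ is the density of the time that the Markov chain with these rates takes to go from $1$ to $\mathrm p$. We write
$$q=\max_i q_i,\qquad \alpha=-\max\operatorname{Re}\operatorname{spec}(A),$$
and call $q/\alpha\ge1$ the *stiffness ratio*.

A *route* is a simple directed path from $1$ to $\mathrm p$. The shortest route has $r$ edges.

**Definition 1.** A reaction graph is a *chain* if, after relabeling, it consists of $1\to2\to\dots\to n\to\mathrm p$ together with any subset of the reverse edges $i+1\to i$, $i<n$.

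If all routes have $r$ edges, each is a shortest path. The vertices lying on routes then fall into *layers* $L_0=\{1\},L_1,\dots,L_r=\{\mathrm p\}$ according to their distance from $1$. A vertex that is alone in its layer is a *checkpoint*.

**Definition 2.** A reaction graph is a *necklace* if the following hold.

- **(N1)** All routes have $r$ edges.
- **(N2)** Of any two consecutive layers, at least one is a checkpoint.
- **(N3)** Suppose $|L_i|\ge2$, with adjacent checkpoints $a$ and $a'$. Define the *pool* of $x\in L_i$ as its strongly connected component after $a$ and $a'$ are deleted. No such pool contains a simple directed cycle with three or more edges.

Along the routes of a necklace, consecutive checkpoints are thus joined by one reaction or by several parallel two-step conversions. Side pools and backward reactions are allowed, subject to (N1) and (N3). Every graph with a single route is a necklace.

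## III. RESULTS

We begin by comparing two arbitrary modules. The proof is in the Appendix.

**Lemma 1.** Take $\varepsilon=1$. Let module 1 have transfer function $G_1$ and capacity $1$, and let module 2 have transfer function $G_2$ and capacity $\mu$. The following are equivalent.

(i) In every slow game and at every $(t,z)$, the value with module 2 is at most the value with module 1.

(ii) $G_1/G_2$ is the Laplace transform of a probability measure $\rho$ on $[0,\infty)$, and $\mu\ge\rho_0+(1-\rho_0)\Lambda$, where $\rho_0=\rho(\{0\})$.

If (ii) holds with $\Lambda=\mu=1$, then the BRS, BRT and BST of module 1 are contained in those of module 2.

**Theorem 1.** Let $\varepsilon,c,\mu>0$. Then $V^\mu_{c\varepsilon}\le V_\varepsilon$ in every slow game if and only if

$$c\in\Sigma\qquad\text{and}\qquad \mu\ge c^r+(1-c^r)\Lambda. \tag{4}$$

If $\Lambda=1$, then $\mathrm{BRS}_\varepsilon(t)\subseteq\mathrm{BRS}_{c\varepsilon}(t)$ for every slow game and every $t<0$ if and only if $c\in\Sigma$. In that case the same inclusion holds for the BRT and the BST.

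*Proof.* Absorbing the small parameter into $A$ and $b$ gives modules with $G_1(s)=G(\varepsilon s)$ and $G_2(s)=G(c\varepsilon s)$. Their ratio is the transform of a probability measure exactly when $c\in\Sigma$. The mass of that measure at $0$ is the limit of the ratio at infinity, which is $c^r$. Lemma 1 now gives (4) and the inclusions.

If $c\notin\Sigma$, some slow game has $V_\varepsilon(t,z)<V_{c\varepsilon}(t,z)$ at some point. After adding a constant to $\ell$, the first value is negative and the second positive. By (3), $z\in\mathrm{BRS}_\varepsilon(t)\setminus\mathrm{BRS}_{c\varepsilon}(t)$. ∎

The efficiency of the module cancels from the reduced model, yet it appears in (4). If $\Lambda>1$, no speed-up is harmless in all games at equal capacity. For the range $[0.9,1.1]$ used in [1] and $c\in\Sigma$, the extra capacity needed is exactly $\tfrac29(1-c^r)$. The necessity of this amount uses slow games in which $f$ depends on $\eta$, as the class in [1] permits.

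For an explicit test, let $-\lambda_i$ be the poles and $-\xi_j$ the zeros of $G$, repeated by multiplicity. Set
$$\kappa(x)=\sum_i\lambda_ie^{-\lambda_ix}-\sum_j\xi_je^{-\xi_jx}.$$

**Corollary 1.** For $\Lambda=1$, the following are equivalent.

(a) In every slow game, $\mathrm{BRS}_\varepsilon(t)\subseteq \mathrm{BRS}_{\varepsilon'}(t)$ whenever $t<0$ and $0<\varepsilon'<\varepsilon$.

(b) $\Sigma=(0,1]$; that is, $h$ is a self-decomposable probability density.

(c) All zeros of $G$ have negative real part, and $\kappa\ge0$ on $[0,\infty)$.

*Proof.* By Theorem 1, (a) is equivalent to $\Sigma=(0,1]$. In that case $G(s)=\lim_{c\to0}G(s)/G(cs)$ is CM, so $h$ is indeed a density.

The equivalence with (c) is the rational case of Lévy's criterion, which we verify directly. If $c\in\Sigma$ and $c<1$, then $|G(s)|\le|G(cs)|$ for $\operatorname{Re}s\ge0$. A zero $s_0$ in that half-plane would produce infinitely many zeros $s_0/c^j$. We may therefore assume that there is none.

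Then $r+sG'(s)/G(s)=\hat\kappa(s)$, and so
$$\frac{G(s)}{G(cs)}=c^r\exp\int_c^1\hat\kappa(xs)\,\frac{dx}{x}.$$
If $\kappa\ge0$, the right side is CM. Conversely, suppose it is CM for all $c<1$. Subtract $c^r$, divide by $1-c$ and let $c\to1$. The limit $\hat\kappa$ is CM, so $\kappa\ge0$. ∎

Rate constants are often less well known than the reactions themselves. The next theorem states what follows from the graph alone. It is proved in the Appendix.

**Theorem 2.** Fix a reaction graph.

(a) $\Sigma=(0,1]$ for all positive rates if and only if the graph is a chain.

(b) If the graph is a necklace, then $(0,\alpha/q]\subseteq\Sigma$ for all positive rates.

(c) If the graph is not a necklace, then $\Sigma=\{1\}$ on a non-empty open set of rates.

Section IV-B shows that $\alpha/q$ in (b) cannot be multiplied by any constant larger than $1$. For the rates in (c), no two distinct speeds are comparable, however far apart they are and however much capacity is added.

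The game that witnesses a failure in Theorem 1 may depend on $\varepsilon$. Our last result, also proved in the Appendix, removes this dependence.

**Proposition 1.** Consider a network with $\eta_-=\eta_+=1$, and let $c\in(0,1)\setminus\Sigma$. There exist a single slow game with three states and no disturbance, a constant $\beta>0$, and sequences $\varepsilon_j\to0$ and $z^{(j)}\to0$ such that
$$V_{c\varepsilon_j}(-1,z^{(j)})-V_{\varepsilon_j}(-1,z^{(j)})\ge\beta\varepsilon_j\qquad\text{for all }j.$$

No larger order is possible. Indeed, $\phi-v=\varepsilon CA^{-1}\dot y$, with $y$ bounded. Integration by parts and Gronwall's inequality then place each slow trajectory within $O(\varepsilon)$ of the reduced one, uniformly in the inputs and on bounded sets of initial data.

## IV. EXAMPLES

In both examples the efficiency is constant and equal to $1$.

### A. A pathway with a weak bypass

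Add a direct conversion to the chain $1\to2\to\mathrm p$, with $k_{12}=0.9$, $k_{2\mathrm p}=1$ and $k_{1\mathrm p}=0.1$. Then $h(x)=(0.1+0.9x)e^{-x}$, and
$$\frac1{sG(s)}=10+\frac1s-\frac{81}{s+10}.$$
This function is not CM, because $1-81e^{-10x}<0$ near $x=0$. Lemma 2 in the Appendix gives $\Sigma=\{1\}$.

The failure is visible with linear slow dynamics. Let $\dot z_1=\phi$ and $\dot z_2=z_1$, so that $z_1$ is the delivered dose and $z_2$ the cumulative exposure. Take $t=-0.1$, the initial state $z=0$, and
$$\mathcal S=\{z_2>0.044\,z_1\}.$$
The first two integrals of $h$ are
$$F_1(x)=1-(1+0.9x)e^{-x},\qquad F_2(x)=x-1.9+(1.9+0.9x)e^{-x},$$
and
$$z_2(0)-0.044\,z_1(0)=\int_0^{0.1}v(-\sigma)\big[\varepsilon F_2(\sigma/\varepsilon)-0.044\,F_1(\sigma/\varepsilon)\big]\,d\sigma .$$
The controller wins exactly when the bracket is positive somewhere. Since $h$ is log-concave, so is $F_2$, and hence $F_2/F_1$ is non-decreasing. The winning condition is therefore $F_2(x)/(xF_1(x))>0.44$ at $x=0.1/\varepsilon$.

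| $\varepsilon$ | $F_2(x)/(xF_1(x))$ | $0\in\mathrm{BRS}_\varepsilon(-0.1)$ |
|---|---|---|
| $1$ | $0.456$ | yes |
| $0.1$ | $0.432$ | no |
| $0.01$ | $0.810$ | yes |

At the intermediate speed, the two-step route delivers much of its product just before the deadline. This adds dose but little exposure. Verifying both ends of a range of speeds thus does not verify the range.

### B. A pathway with a storage pool

Let species 2 be a reversible store for species 1, with $k_{12}=1$ and $k_{21}=k_{1\mathrm p}=\delta$. The graph has one route, so it is a necklace. Here
$$G(s)=\frac{\delta(s+\delta)}{s^2+(1+2\delta)s+\delta^2},\qquad q=1+\delta,\qquad \alpha\sim\delta^2\quad(\delta\to0).$$
Fix $K>1$ and put $c=K\alpha/q$. For every $s>0$,
$$\lim_{\delta\to0}\frac{G(s)}{\delta\,G(cs)}=\frac{1+Ks}{1+s}.$$
The limit is strictly increasing, so $c\notin\Sigma$ for small $\delta$. The stiffness ratio in Theorem 2(b) is therefore sharp, even with two species.

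## V. CONCLUSION

For a linear fast module with one feed and one output, started empty, we characterized the speed-ups that are harmless in every slow game. At constant efficiency, nested reachable sets correspond to self-decomposable transit times. Chains are the only reaction graphs that guarantee this for all rates. Necklaces are the only graphs that guarantee it for all sufficiently large speed-ups. A fluctuating efficiency adds an explicit cost in feed capacity.

We have not treated several feeds, or feeds that depend on the slow state, as in the genetic circuit of [1]. It would also be useful to find restricted families of slow games in which more networks are monotone.

## APPENDIX

We use the following facts [15, Ch. 1]. Complete monotonicity is preserved by sums, products, positive multiples, dilations of the argument and finite pointwise limits. A CM function is non-increasing and convex, and it stays CM when its limit at infinity is subtracted.

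### A. The efficiency clock

Shift the initial time to $0$ and take $\varepsilon=1$. Given an efficiency signal $\eta$, let $\theta(\tau)=\int_0^\tau\eta$. For a signed measure $\rho$ with an atom $\rho_0$ at $0$ and a continuous density $\rho_1$, define

$$(\Pi_\eta^\rho v)(\tau)=\rho_0v(\tau)+\eta(\tau)\int_0^\tau\rho_1\big(\theta(\tau)-\theta(\sigma)\big)v(\sigma)\,d\sigma. \tag{5}$$

Write $v^\sharp=(v/\eta)\circ\theta^{-1}$. A change of variables gives

$$(\Pi_\eta^\rho v)^\sharp=\rho*v^\sharp,\qquad\text{so}\qquad \Pi_\eta^{\rho'}\Pi_\eta^{\rho}=\Pi_\eta^{\rho'*\rho}. \tag{6}$$

By variation of constants in (2), the flux of an initially empty module is $\phi=\Pi_\eta^hv$.

### B. Intermediate lemmas

**Lemma 2.** If a network has $\Sigma\ne\{1\}$, then $1/(s^rG(s))$ is CM.

*Proof.* Let $c\in\Sigma$ with $c<1$. The function $G(s)/G(c^js)=\prod_{i<j}G(c^is)/G(c^{i+1}s)$ is CM. Hence so is $c^{-jr}G(c^{-j}s)/G(s)$. As $j\to\infty$, this tends to $G_\infty/(s^rG(s))$, where $G_\infty=\lim_{s\to\infty}s^rG(s)>0$. ∎

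The hypothesis (7) below is the renewal form of a return probability, familiar from Kingman's theory [16].

**Lemma 3.** Let $g\ge0$ be an exponential polynomial such that

$$1/\hat g(s)=s+q_0-\hat\nu(s), \tag{7}$$

where $q_0>0$ and $\nu\ge0$ is integrable. Let $c\in(0,1)$, and suppose $e^{cq_0\tau}g(\tau)$ is integrable on $[0,\infty)$. Then $\hat g(s)/\hat g(cs)$ is CM.

*Proof.* By (7), $g(0)=1$ and

$$g'=-q_0g+\nu*g. \tag{8}$$

Also by (7), $\hat g(s)/\hat g(cs)=c+\hat\chi(s)$, where
$$\chi(\tau)=cg'(\tau)+q_0g(\tau)-\int_0^{\tau/c}g(\tau-cx)\nu(x)\,dx.$$
Put $\beta=cq_0$. Equation (8) gives $g'\ge-q_0g$, and hence $g(\tau-cx)\le e^{\beta x}g(\tau)$. Therefore
$$\chi(\tau)\ge g(\tau)\big[q_0-\beta-\hat\nu(-\beta)\big].$$
Multiply (8) by $e^{\beta\tau}$ and integrate, using Tonelli's theorem for the convolution. This shows that $\hat\nu(-\beta)$ is finite and that
$$-1-\beta\hat g(-\beta)=\big(\hat\nu(-\beta)-q_0\big)\hat g(-\beta).$$
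The bracket thus equals $1/\hat g(-\beta)>0$, and $\chi\ge0$. ∎

**Lemma 4.** Suppose (N1) holds, and let $a$ and $a'$ be checkpoints with $a$ in the earlier layer.

(i) Every walk from $1$ to $a'$ visits $a$.

(ii) Every simple path from $a$ to $a'$ is a segment of a route.

(iii) If exactly one layer $L_i$ lies between $a$ and $a'$, then the pool of $x\in L_i$ contains no route vertex other than $x$.

*Proof.* Erasing the loops of a walk from $1$ to $\mathrm p$ leaves a route. Every such walk therefore visits every checkpoint. Continuing a walk from $1$ to $a'$ along a route to $\mathrm p$ gives (i).

For (ii), suppose the path contains a vertex in a layer before $a$. Follow a route to that vertex, then the rest of the path to $a'$. This walk avoids $a$, contrary to (i). A vertex in a layer after $a'$ similarly yields a walk from $1$ to $\mathrm p$ that avoids $a'$. So the path stays simple when the beginning and end of a route are attached to it.

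For (iii), let $x'\ne x$ be a route vertex in the pool. If $x'$ lies before $a$, passing from $x'$ to $x$ inside the pool bypasses $a$. If it lies after $a'$, passing from $x$ to $x'$ bypasses $a'$. If $x'\in L_i$, there is a simple path $a\to x\to\dots\to x'\to a'$ with at least three edges, contrary to (ii). ∎

For $l\ge2$ and $\omega=e^{2\pi \mathrm i/l}$, define
$$K_l(s)=\sum_{j=1}^{l-1}\frac{1-\omega^j}{s+1-\omega^j}.$$

**Lemma 5.** (i) For $l\ge3$, $K_l$ is not CM.

(ii) Let $x$ be a vertex of a strongly connected directed graph that has a simple cycle with at least three edges. There are non-negative rates on its edges for which $1-s\hat g(s)$ is not CM. Here $g(\tau)$ is the probability that the chain started at $x$ is at $x$ at time $\tau$.

*Proof.* (i) The inverse transform of $K_l$ is $\sum_j(1-\omega^j)e^{(\omega^j-1)\tau}$. For large $\tau$ it is dominated by the non-real conjugate pair $j=1,l-1$, so it changes sign.

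(ii) Call a simple cycle *long* if it has at least three edges. Take a shortest path $x=x_0,\dots,x_m$ to a vertex on a long cycle, allowing $m=0$. Let that cycle have $l$ edges, and let $x^+$ follow $x_m$ on it. Each edge $x_j\to x_{j+1}$ lies on a simple cycle, which cannot be long. Hence its reverse is also an edge.

Give the path the rate $\lambda$ in both directions. Give $x_m\to x^+$ the rate $m+1$, the other edges of the cycle the rate $1$, and all remaining edges the rate $0$. Let $Q$ be the generator.

For fixed $s>0$, the solution of $(sI-Q)\zeta=\mathbf 1_{\{x\}}$ satisfies $0\le\zeta\le1/s$ and $\zeta_x=\hat g(s)$. Summing the equations along the path gives
$$s\sum_{j=0}^m\zeta_{x_j}+(m+1)(\zeta_{x_m}-\zeta_{x^+})=1.$$
Dividing the individual equations by $\lambda$ shows that every limit point of $\zeta$ as $\lambda\to\infty$ is constant along the path. Such a limit therefore solves the resolvent equation of the unit-rate $l$-cycle, with source $1/(m+1)$ at $x_m$. It follows that
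$$\hat g(s)\to\frac1{(m+1)l}\sum_{j=0}^{l-1}\frac1{s+1-\omega^j},\qquad 1-s\hat g(s)\to\frac m{m+1}+\frac{K_l(s)}{(m+1)l}.$$
By (i), the last limit is not CM. So $1-s\hat g$ fails to be CM for some $\lambda$. ∎

### C. Proof of Lemma 1

We write the time interval as $[0,T]$, and let $h_1,h_2$ be the two impulse responses.

*(ii) implies (i).* Since $G_1/G_2$ is rational, $\rho$ has the form required in (5), and $h_1=h_2*\rho$. For $0\le v\le1$, the integral in (5) lies between $0$ and $(1-\rho_0)/\eta_-$. Hence
$$0\le\Pi^\rho_\eta v\le\rho_0+(1-\rho_0)\Lambda\le\mu.$$
By (6), module 2 with feed $\Pi_\eta^\rho v$ has the same flux as module 1 with feed $v$.

Let $\gamma$ be a strategy against module 2. If $\Lambda=1$, then $\eta$ is a fixed constant, and $\tilde\gamma[(v,w)]=\gamma[(\Pi^\rho_\eta v,w)]$ is a non-anticipative strategy against module 1. Every slow trajectory obtainable against $\tilde\gamma$ is obtainable against $\gamma$. This proves (i) and the three inclusions in this case.

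For general $\Lambda$, the imitating feed depends on $\eta$, so we delay it. Let $S_\delta$ delay a signal by $\delta>0$, with value $0$ on $[0,\delta)$. Given $u=(v,w)$, define
$$v_0=0,\qquad(\eta_j,d_j)=\gamma[(v_j,w)],\qquad v_{j+1}=S_\delta\Pi^\rho_{\eta_j}v.$$
By induction, $v_{j+1}=v_j$ almost everywhere up to time $(j+1)\delta$, and each map $u\mapsto(\eta_j,d_j)$ is non-anticipative. Take $J\ge T/\delta$ and set $\tilde\gamma[u]=(\eta_J,d_J)$. Then $v_J=S_\delta\Pi^\rho_{\eta_J}v$ almost everywhere, and $\gamma$ answers $(v_J,w)$ with $\tilde\gamma[u]$.

By (5), delaying a feed by $\delta$ changes the flux of module 2 by at most
$$\eta_+\mu\big(\|h_2\|_\infty+T\eta_+\|h_2'\|_\infty\big)\delta.$$
Gronwall's inequality now shows that the payoff of $(v_J,w)$ against $\gamma$ differs by $O(\delta)$ from the payoff of $u$ against $\tilde\gamma$. The bound is uniform in $u$ and $\gamma$. Take the infimum over $u$, then the supremum over $\gamma$, and let $\delta\to0$. This gives (i).

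*(i) implies (ii).* Fix a Lipschitz function $\eta^*:\mathbb R\to[\eta_-,\eta_+]$. Let $\mathcal F_i\subset L^2(0,T)$ be the set of fluxes that module $i$ can produce under $\eta^*$. It is convex and weakly compact. For $\psi\in C_c^\infty(\mathbb R)$, consider the slow game
$$\dot z_1=1,\qquad\dot z_2=\psi(z_1)\phi-L\,|\eta-\eta^*(z_1)|,\qquad\ell(z)=\arctan z_2,$$
started at $z=0$.

By (5), $\int_0^T\psi\phi$ is Lipschitz in $\eta$ for the $L^1$ norm, uniformly over admissible feeds. Take $L$ larger than the Lipschitz constants of both modules. For any fixed feed, no efficiency signal then gives a larger payoff than $\eta^*$. The disturbance can also play $\eta^*$ regardless of the control. The value with module $i$ is therefore $\arctan\min_{\phi\in\mathcal F_i}\int_0^T\psi\phi$.

Such functions $\psi$ are dense in $L^2(0,T)$. Thus (i) and the separation theorem give

$$\mathcal F_1\subseteq\mathcal F_2\qquad\text{for all }T\text{ and }\eta^*. \tag{9}$$

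We deduce (ii) from (9) alone. Let $v:[0,\infty)\to[0,1]$ be measurable. The feeds $v':[0,\infty)\to[0,\mu]$ of module 2 that reproduce its flux up to time $T$ form non-empty weak-* compact sets, decreasing in $T$. So one feed $v'$ works for all time. By (6),

$$\widehat{v'^\sharp}=R\,\widehat{v^\sharp},\qquad R=G_1/G_2. \tag{10}$$

Taking $v\equiv1$ and constant $\eta^*$ gives $0\le R\le\mu$ on $(0,\infty)$. Hence $R$ is proper, and $R=\rho_0+\hat\rho_1$ for large $s$, where $\rho_0\ge0$ and $\rho_1$ is an exponential polynomial. By uniqueness of Laplace transforms, (10) says that $v'=\Pi^\rho_{\eta^*}v$. Consequently

$$0\le\Pi^\rho_{\eta^*}v\le\mu\quad\text{a.e., for all such }v\text{ and }\eta^*. \tag{11}$$

Apply (11) with constant $\eta^*$. Letting $v$ be the indicator of a shrinking interval $[0,\delta]$ shows that $\rho_1\ge0$. Taking $v\equiv1$ shows that $\rho$ has finite mass. That mass is $R(0)=1$.

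Finally, let $v\equiv1$. Let $\eta^*$ equal $\eta_-$ until time $T$, rise linearly to $\eta_+$ at time $T+\delta$, and then stay constant. The function $\Pi_{\eta^*}^\rho v$ is continuous, so we may evaluate (11) at $T+\delta$. With $\delta'=\delta(\eta_-+\eta_+)/2$, this gives
$$\mu\ge\rho_0+\Lambda\int_{\delta'}^{\delta'+\eta_-T}\rho_1(x)\,dx.$$
Letting $\delta\to0$ and $T\to\infty$ completes the proof. ∎

### D. Proof of Theorem 2

**Part (b).** By Lemma 4(i), the Markov chain first visits the checkpoints in their natural order. By the strong Markov property, $G$ is the product of the transforms $G_{aa'}$ of the passage times between consecutive checkpoints $a,a'$.

Let $g_x^B(\tau)$ be the probability that the chain started at $x$ is at $x$ at time $\tau$ without having visited the set $B$. The function $G_{aa'}$ is a sum over walks from $a$ stopped on first reaching $a'$, in which a step $i\to j$ has weight $k_{ij}/(s+q_i)$.

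We use the standard loop-erasure decomposition [17]. Cut each walk at its last visit to $a$, then at its last visit to the next vertex, and so on. The successive vertices form a simple path from $a$ to $a'$. By Lemma 4(ii) and (N2), this path is either the edge $a\to a'$, or $a\to x\to a'$ with $x$ in the intervening layer $L_i$. In the two cases, respectively,

$$G_{aa'}=k_{aa'}\,\hat g_a^{\{a'\}},\qquad G_{aa'}=\hat g_a^{\{a'\}}\sum_{x\in L_i}k_{ax}k_{xa'}\,\hat g_x^{\{a,a'\}}. \tag{12}$$

Up to a positive constant, $G$ is therefore a product of transforms $\hat g$ of two kinds. We check that both satisfy (7) with $0<q_0\le q$.

*First kind:* $g=g_a^{\{a'\}}$. Conditioning on the first jump and the first return gives $\hat g=(1+\hat\nu\hat g)/(s+q_a)$. Here $\nu=\sum_jk_{aj}\nu_j$, and $\nu_j$ is the possibly defective density of the time to reach $a$ from $j$ without visiting $a'$. This is (7) with $q_0=q_a$.

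*Second kind:* $g$ is a convex combination of the functions $g_x^{\{a,a'\}}$, $x\in L_i$. A walk from $x$ to itself that avoids $a$ and $a'$ stays in the pool of $x$. Every edge of the pool lies on a simple cycle. By (N3), every edge is therefore reversible, and the underlying undirected graph is a tree.

The principal submatrix of $A$ on the pool is consequently diagonally similar to a symmetric matrix. By the spectral theorem, $g_x^{\{a,a'\}}$ is a convex combination of decaying real exponentials, and so is $g$. Thus $\hat g$ decreases strictly between its real poles. Its zeros are simple and interlace those poles, and $1/\hat g$ has a negative residue at each zero. Partial fractions give (7) with $\nu\ge0$ and $q_0=-g'(0)$, which is an average of the $q_x$.

For both kinds, $g(\tau)\le\max_x(e^{A\tau})_{xx}$. If $c<\alpha/q$, then $e^{cq_0\tau}g(\tau)$ is integrable. Lemma 3 applies to every factor, so $c\in\Sigma$. The endpoint $c=\alpha/q$ follows by taking a limit.

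**Part (c).** For each $s>0$, $G(s)$ is continuous in the rates. The set of positive rates for which $1/(s^rG)$ is not CM is therefore open, and on it $\Sigma=\{1\}$ by Lemma 2. Suppose this set is empty. We show that the graph is a necklace.

The formula $G(s)=C(sI-A)^{-1}b$ remains continuous for $s>0$ when some rates are zero. Call a positive function $W$ a *profile* if it is a pointwise limit of positive multiples of $s^rG(s)$, for non-negative rates on the graph. Here $r$ always refers to the full graph. By our supposition, $1/W$ is CM for every profile. In the constructions below, unspecified rates are zero.

*Condition (N1).* Unit rates on a route with $r'$ edges give $W=s^r/(s+1)^{r'}$. Since $1/W$ is non-increasing, $r'=r$.

*Condition (N2).* Suppose two routes separate at a vertex and next meet after $m\ge1$ interior vertices each. Give every edge of the first route the rate $\delta$. On the separate branch of the second route, give the first edge the rate $\delta^{m+1}$ and the other $m$ edges the rate $1$. Then
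$$G(s)=\Big(\frac{\delta}{s+\delta}\Big)^{r-m-1}\frac{\delta^{m+1}}{s+\delta+\delta^{m+1}}\left[\frac1{(s+\delta)^m}+\frac1{(s+1)^m}\right].$$
Letting $\delta\to0$ in $\delta^{-r}s^rG$ yields the profile

$$W(s)=1+\Big(\frac s{s+1}\Big)^m. \tag{13}$$

For $m\ge2$, the function $1/W$ is non-constant and has zero derivative at $0$. It cannot be both convex and non-increasing. Hence $m=1$.

Now suppose two consecutive layers both have at least two vertices. The route edges between them cover both layers, so two of those edges are disjoint. Routes through these two edges give the situation above with $m\ge2$, a contradiction.

*Condition (N3).* Let $x\ne x'$ lie in a layer between the checkpoints $a$ and $a'$. By Lemma 4(iii), the pool of $x$ is disjoint from a route through $x'$. Give the edges of that route and the edge $x\to a'$ the rate $\delta$. Give $a\to x$ the rate $\beta\delta$, where $\beta>0$.

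Put any fixed non-negative rates on the pool, and let $g$ be the return probability at $x$ for the isolated pool. As $\delta\to0$, the function $\delta^{-r}s^rG$ tends to the profile $W=1+\beta s\hat g$. Subtracting from $1/W$ its limit at infinity and dividing by $\beta$ shows that
$$\frac{1-s\hat g(s)}{(1+\beta)\big(1+\beta s\hat g(s)\big)}$$
is CM. Letting $\beta\to0$, we find that $1-s\hat g$ is CM for all rates on the pool. Lemma 5(ii) gives (N3).

**Part (a).** A chain has $r=n$, so $G$ has no zeros. Its matrix $A$ is tridiagonal with non-negative off-diagonal entries, and so has real eigenvalues. Thus $\kappa\ge0$, and $\Sigma=(0,1]$ by Corollary 1.

Conversely, suppose $\Sigma=(0,1]$ for all positive rates. By part (c), the graph is a necklace. Moreover, $W(s)/W(cs)$ is CM for every profile $W$ and every $c\in(0,1)$. If $W$ is rational with $0<W(\infty)<\infty$, subtract $1$, divide by $1-c$ and let $c\to1$. We obtain that

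$$sW'(s)/W(s)\ \text{ is CM.} \tag{14}$$

If some layer had two vertices, (13) with $m=1$ would be a profile. For this profile, $sW'/W$ is positive but tends to $0$ as $s\to0$, contrary to (14). So there is exactly one route.

Consider an edge that leaves a route species $a$ and is not on the route. Continue from its head along a simple path toward $\mathrm p$, stopping on first meeting the route. The meeting point cannot come after $a$, since that would give a second route. We obtain a simple cycle made of $j\ge1$ consecutive route species and $m\ge0$ other species. It has $l=j+m\ge2$ edges.

Give the edges of this cycle the rate $1$, and the remaining route edges the rate $\delta$. Each of the $r-j$ route species outside the cycle contributes a factor $\delta/(s+\delta)$ to $G$. Summing over the number of turns, the cycle contributes $\delta$ times a factor tending to $(s+1)^{-j}/(1-(s+1)^{-l})$. Hence $\delta^{-(r-j+1)}s^rG$ tends to the profile
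$$W(s)=\frac{s^j(s+1)^m}{(s+1)^l-1},\qquad\text{for which}\qquad\frac{sW'(s)}{W(s)}=K_l(s)-\frac m{s+1}.$$
By (14), $K_l$ is CM, so $l=2$ by Lemma 5(i). Then $2e^{-2\tau}-me^{-\tau}\ge0$ for all $\tau\ge0$, which forces $m=0$.

The edge we started with is therefore the reverse of a route edge. In particular, no edge leads off the route. Since every species is reachable from $1$, the graph is a chain. ∎

### E. Proof of Proposition 1

First measure time in units of $\varepsilon$, so that the slower and faster networks have parameters $1$ and $c$. Started empty, both remain in the box $Y=\{y:0\le y\le-A^{-1}b\}$.

Since $c\notin\Sigma$, inclusion (9) fails for some $T$. So there is a feed $v^*$ on $[0,T]$ whose flux $\phi^*$ in the slower network cannot be produced by the initially empty faster network. Extend $v^*$ and $\phi^*$ by zero to $[-1,0)$.

Let $\mathcal F$ be the set of fluxes of the faster network on $[-1,T]$, over all admissible feeds and all $y(-1)\in Y$. Every entry of $Ce^{Ax}$ is positive for $x>0$. Zero flux on $[-1,0]$ therefore forces $y(-1)=0$ and zero feed on that interval, and hence $y(0)=0$. It follows that $\phi^*\notin\mathcal F$.

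The set $\mathcal F$ is convex and weakly compact in $L^2$. By separation and density, there is $\psi\in C_c^\infty((-1,T))$ such that
$$\int\psi\phi\ge I+2\quad\text{for all }\phi\in\mathcal F,\qquad\text{where } I=\int\psi\phi^*.$$

Extend $\psi$ and $v^*$ by zero to $[-1,P-1)$, and then with period $P$. The slower network drains during the idle part of each period. For large $P$, it therefore achieves $\int\psi\phi\le I+1$ in every period under the feed $v^*$. The faster network has $\int\psi\phi\ge I+2$ in every period, whatever its feed.

Now return to the original time. Let $\varepsilon_j=2^{-j}/P$ and $\chi_j(x)=\max\{0,\varepsilon_j/4-|x-\varepsilon_j|\}$. Consider
$$\dot z_1=1,\qquad\dot z_2=\phi\sum_{j\ge1}\chi_j(z_3)\,\psi\Big(\frac{z_1}{\varepsilon_j}-1\Big),\qquad\dot z_3=0,$$
with $\ell(z)=\max\{-1,\min\{1,z_2\}\}$. The functions $\chi_j$ are 1-Lipschitz, have disjoint supports and are bounded by $\varepsilon_j/4$. The coefficient of $\phi$ is thus bounded and Lipschitz, so Assumption 1 holds.

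Start from $z^{(j)}=(0,0,\varepsilon_j)$ at time $-1$. The fluxes are uniformly bounded, so $z_2=O(\varepsilon_j)$, and the payoff equals $z_2(0)$ for large $j$. The horizon contains exactly $2^j$ periods. In each period, the faster network adds at least $\varepsilon_j^2/4$ more to $z_2$ than the slower network does under $v^*$. Hence, for all large $j$,
$$V_{c\varepsilon_j}(-1,z^{(j)})-V_{\varepsilon_j}(-1,z^{(j)})\ge2^j\,\frac{\varepsilon_j^2}4=\frac{\varepsilon_j}{4P}.$$
Discarding finitely many indices completes the proof. ∎
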